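# Optimal Nonblocking Distributed Control of Discrete-Event Systems under Unbounded Communication Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what distributed supervisory control of a finite-state discrete-event system can achieve when local controllers exchange messages of arbitrary content over a reliable, strongly connected network with unbounded delay. Each agent sees a given set of events without delay, each controllable event is governed by one agent that sees it, and uncontrollable events are never held up. Every regular specification that can be enforced without blocking has a unique maximally permissive nonblocking behavior. This behavior is regular, and is attained with a single circulating message, in general of unbounded length. For a fixed architecture with at least one controllable event, solvability is decidable if and only if a certain graph is a transitive forest. Its vertices are the observed events allowed to lie on uncontrollable cycles, and two are adjacent when no agent sees both. For plants composed of independent agents, we give a polynomial-time test, both necessary and sufficient, for a supervisor to have a delay-robust implementation by some protocol. For such plants with buffer or forbidden-state specifications, the optimal behavior is computed in time polynomial in the size of the monolithic supervisor.

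## I. Introduction

A supervisor for a multi-agent discrete-event system (DES) is usually synthesized as if all decisions were taken in one place. The Ramadge–Wonham (RW) theory [1] then supplies a unique maximally permissive nonblocking behavior. Supervisor localization [2] distributes this behavior among the agents, provided they learn of one another's events at once. Physical networks deliver late, and one would like to know how much of the RW theory survives.

Zhang, Cai, Gan and Wonham [3] pass selected events through two-state channels. They call the resulting system *delay-robust* if it is logically equivalent to the delay-free one, and give an effective test. Events that fail the test are *delay-critical* and are to be given fast links. Three matters remain unsettled. The verdict concerns one set of controllers and one way of communicating, so it does not tell whether the fast link is really needed. A full channel may hold up an uncontrollable event. And if the test fails and no fast link is available, no substitute supervisor is offered. The authors of [3] also ask about other channel models and about the role of the interconnection structure. Moormann et al. [4] give sufficient conditions for delay-robustness and use mutual exclusion locks to restore it.

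General results on synthesis under unbounded delay have been largely negative. Tripakis [5] proves undecidability for controllers that forward their observations. Kalyon et al. [6] do so for state avoidance in plants containing FIFO queues, and Gimbert [7] for asynchronous games with causal memory. Positive results use further assumptions. Lin [8] bounds the delay. Katz, Peled and Schewe [9] allow temporary synchronizations. Chatain, Gastin and Sznajder [10] reduce strongly connected architectures to a single process, for specifications closed under suitable reorderings. Bollig et al. [11] locate the boundary of decidability for two processes that communicate in synchronous rounds over lossy links.

Here the protocol is left entirely to the designer, the specification is any regular language, and the pattern of fast links is arbitrary but given. The model is untimed, and nonblocking has its RW meaning: a marked state always remains reachable. We assume that the slow network is reliable and strongly connected, and that each controllable event has one owner, which sees it. Our results are these.

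1. If a nonblocking solution exists, there is one whose behavior contains that of every other. This behavior is regular. The solution is finite-state if the plant has no uncontrollable cycle, but may otherwise need unbounded memory (Theorem 1, Example 1).
2. Fix an architecture with a controllable event, and the set of events allowed on uncontrollable cycles. Solvability is decidable exactly when the independence graph of the observed events in that set is a transitive forest. The optimum is then computable (Theorem 2).
3. For independent agents, the setting of [2], [3], a supervisor has a delay-robust implementation if and only if two local conditions hold. Both concern only pairs of events of which at least one is uncontrollable (Theorem 3).
4. For independent agents and order-insensitive supervisors, such as those for buffers and forbidden states, the optimum is obtained from the monolithic supervisor in polynomial time and has a delay-robust implementation (Theorem 4).

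Several ingredients are borrowed. Our token obtains consistent snapshots by the double-collect idea of [12]. Fixed points over state estimates are standard for partially observed systems [13], and nondeterministic supervisors are known to restore supremal solutions under partial observation [14]. Commutation conditions for tolerating delay go back to Udding [15] and Balemi [16]. Transitive forests enter through the theorem of Aalbersberg and Hoogeboom [17] on intersections of two rational trace languages, and we extend the semilinearity method of [17], [18] to the form needed here. Our undecidability proof, like that of [5], rests on strings that no agent can tell apart. The new point is that a single finite fixed point captures the power of all protocols, and that computing it is a trace intersection problem.

Section II gives the model and Section III the results. Section IV treats a small factory, and Section V concludes.

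## II. Preliminaries

### A. Notation

The plant is a finite, deterministic, reachable generator $\mathbf G=(Q,\Sigma,\eta,q_0,Q_m)$. Its alphabet is partitioned into controllable events $\Sigma_c$ and uncontrollable events $\Sigma_u$. We write $\eta(q,s)!$ when $\eta(q,s)$ is defined, $L(\mathbf G)$ and $L_m(\mathbf G)$ for the closed and marked behaviors, and $\overline K$ for prefix closure. A language $K$ is *controllable* if $\overline K\Sigma_u\cap L(\mathbf G)\subseteq\overline K$. An *uncontrollable cycle* is a cycle of $\mathbf G$ all of whose events are uncontrollable.

The specification is a regular language $E\subseteq L_m(\mathbf G)$. The reachable product of $\mathbf G$ with a complete recognizer of $E$ is a deterministic generator
$$\mathbf H=(X,\Sigma,\delta,x_0,X_m),\qquad L(\mathbf H)=L(\mathbf G),\quad L_m(\mathbf H)=E .$$
An illegal string leads to a state from which $X_m$ cannot be reached. Keeping $\mathbf H$ nonblocking therefore enforces safety as well.

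### B. Architectures and Protocols

An *architecture* has agents $1,\dots,n$, with $n\ge2$. Agent $i$ *sees* the events of a set $\Sigma_{o,i}$ as they occur. Each $\sigma\in\Sigma_c$ has an *owner* $o(\sigma)$, which sees it. Uncontrollable events have no owner and need not be seen by anyone.

Let $P_i:\Sigma^*\to\Sigma_{o,i}^*$ be the natural projection, and write $s\approx t$ if $P_is=P_it$ for all $i$. This relation is a congruence. Two distinct events are *independent* if no agent sees both. For strings of seen events, the projection lemma of trace theory [19] says that the following are equivalent:

- $s\approx t$;
- $s$ and $t$ have the same projection on $\{a,b\}$ whenever some agent sees both $a$ and $b$ (possibly $a=b$);
- $t$ is obtained from $s$ by exchanges of adjacent independent events.

We call $\mathbf G$ a *product plant* if $\mathbf G=Sync(\mathbf G_1,\dots,\mathbf G_n)$ over disjoint alphabets $\Sigma_i\subseteq\Sigma_{o,i}$, and agent $i$ owns $\Sigma_i\cap\Sigma_c$. This is the setting of [2], [3]. The events in $\Sigma_{o,i}\setminus\Sigma_i$ reach agent $i$ by *fast links*.

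**Definition 1.** A *protocol* $\Pi$ consists of:

- a set of configurations $C=M\times C_1\times\dots\times C_n$, possibly infinite, with an initial element $c^0$, where $M$ is the set of network states and $C_i$ the set of local states of agent $i$;
- for each $i$, a possibly nondeterministic transition relation on $C_i$ labeled by $\Sigma_{o,i}$, in which every event of $\Sigma_{o,i}$ not owned by $i$ has a transition at every state;
- an arbitrary relation on $C$, whose elements are called $\tau$-*steps*.

For $a\in\Sigma$, we write $c\xrightarrow{a}c'$ if each agent that sees $a$ makes an $a$-transition and all other components are unchanged. For $t\in\Sigma^*$, the notation $c\xrightarrow{t}c'$ denotes a sequence of such steps with no $\tau$-step; we then say that $c$ *can read* $t$.

The *closed loop* has states $(x,c)$ and starts at $(x_0,c^0)$. The generator $\mathbf H$ and the protocol move jointly on events of $\Sigma$, and a $\tau$-step changes only $c$. The *plant string* of a run is its sequence of events from $\Sigma$, and $L(\Pi)$ is the set of plant strings of runs. The protocol is *finite-state* if the closed loop has finitely many reachable states.

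**Definition 2.** $\Pi$ is a *solution* if from every reachable state of the closed loop some state in $X_m\times C$ is reachable.

*Remark 1.* The $\tau$-steps represent computation, transmission and delivery. Since they are arbitrary, our upper bounds cover queues, acknowledgements, locks and even rendezvous. Delay is expressed by the fact that plant events may occur before any pending $\tau$-step. A channeled system of [3] fits Definition 1 if it never refuses a physically possible uncontrollable event: each channel becomes part of its sender's local state, and signal events become $\tau$-steps.

**Lemma 1.** If $c\xrightarrow{t}c'$ and $t'\approx t$, then $c\xrightarrow{t'}c'$.

*Proof.* Reading $t$ amounts to choosing, for each $i$, a path in $C_i$ labeled $P_it$. The same paths serve for $t'$. ∎

## III. Distributed Control with Unbounded Communication Delay

### A. The Optimal Behavior

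Once an agent enables $\sigma$, it cannot withdraw permission in response to events it does not see. The strings that may then occur before any message arrives include the *bursts*
$$T_\sigma=(\Sigma_u\setminus\Sigma_{o,o(\sigma)})^*\,\sigma\,\Sigma_u^* .$$
If nothing is enabled, the bursts are $T_\epsilon=\Sigma_u^*$. Each set $T_\alpha$, for $\alpha\in\Sigma_c\cup\{\epsilon\}$, is closed under $\approx$. Indeed, the projections determine how often each controllable event occurs, and whether $\sigma$ is the first event its owner sees.

By pooling their observations, the agents can identify a burst only up to $\approx$. For $B\subseteq X$ we therefore put
$$\operatorname{Post}(B,t)=\{\delta(x,t') : x\in B,\ t'\approx t,\ \delta(x,t')!\}.$$
This set is monotone in $B$. Since $\approx$ is a congruence,
$$\operatorname{Post}(\operatorname{Post}(B,t),t')\subseteq\operatorname{Post}(B,tt').\tag{1}$$
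Together with $B\subseteq\operatorname{Post}(B,\epsilon)$, this gives
$$\operatorname{Post}(\operatorname{Post}(B,t),\epsilon)=\operatorname{Post}(B,t)=\operatorname{Post}(\operatorname{Post}(B,\epsilon),t).\tag{2}$$
The estimate obtained when events are reported one at a time is defined by $B[\epsilon]=B$ and $B[sa]=\operatorname{Post}(B[s],a)$.

**Definition 3.** Let $\mathcal W\subseteq2^X$.

- An element $\alpha\in\Sigma_c\cup\{\epsilon\}$ is $\mathcal W$-*safe at* $B$ if $\operatorname{Post}(B,t)\in\mathcal W$ for all $t\in T_\alpha$.
- A string is $\mathcal W$-*admissible from* $B$ if, for each of its prefixes $s\sigma$ with $\sigma\in\Sigma_c$, the event $\sigma$ is $\mathcal W$-safe at $B[s]$.

Let $\Phi(\mathcal W)$ be the family of all $B\subseteq X$ such that

(i) $\epsilon$ is $\mathcal W$-safe at $B$; and

(ii) for each $x\in B$ there is a string $s$, $\mathcal W$-admissible from $B$, with $\delta(x,s)\in X_m$.

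The map $\Phi$ is monotone. Its iterates from $2^X$ therefore decrease to its greatest fixed point $\mathcal W^*$, which contains every $\mathcal W$ with $\mathcal W\subseteq\Phi(\mathcal W)$. Since $\operatorname{Post}$ is monotone, every iterate is closed under taking subsets. Define
$$L^*=\{s\in L(\mathbf G): s\text{ is }\mathcal W^*\text{-admissible from }\{x_0\}\}.$$
This language is regular, being generated by an automaton on pairs $(x,B)$. If every event is seen by some agent, then $B=\{x\}$ throughout, so $L^*$ is generated by a subautomaton of $\mathbf H$.

**Theorem 1.** For every architecture, plant and regular specification, a solution exists if and only if $\{x_0\}\in\mathcal W^*$. In that case:

(a) every solution $\Pi$ satisfies $L(\Pi)\subseteq L^*$;

(b) some solution, which uses a single message circulating on a ring, has behavior $L^*$. It is finite-state if $\mathbf G$ has no uncontrollable cycle.

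Before proving the theorem we describe the protocol. A *token* travels around the ring $1\to2\to\dots\to n\to1$; on any other strongly connected network it is relayed along paths. It carries an estimate $B$, strings $w_1,\dots,w_n$ and a counter $k$. Agent $i$ appends each event it sees to a *log* $\ell_i$. Initially all strings are empty, $k=0$, and the token is in transit.

Arrivals and departures are $\tau$-steps, and the token may depart at any time. On arrival at agent $i$ the following is done.

1. If $\ell_i=\epsilon$, the arrival is *quiet* and $k:=k+1$. Otherwise the log is *collected*: $w_i:=w_i\ell_i$, $\ell_i:=\epsilon$, and $k:=0$.
2. If now $k=n+1$, the agent *commits*. It updates $B$ from $(w_1,\dots,w_n)$, and then resets these strings and $k$.

Agent $i$ enables an event $\sigma$ that it owns exactly when it holds the token, has committed during this visit, has an empty log, and $\sigma$ is *permitted* at $B$. A *token protocol* is thus specified by an initial estimate $B_0$, an update rule and a permission rule.

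In a run, let $\theta_m$ be the first of the $n+1$ quiet arrivals that produce the $m$th commit, and let $\theta_0$ be the start. Let $t_m$ be the plant string between $\theta_{m-1}$ and $\theta_m$, and let $B_m$ be the estimate after the $m$th commit. A run is *settled* if it ends with a commit, say the $m$th, and no plant event has occurred since $\theta_m$. The following is proved in Appendix A.

**Proposition 1.** In every run of a token protocol:

(a) at the $m$th commit, $w_j=P_jt_m$ for all $j$;

(b) either $t_m\in T_\epsilon$, or $t_m\in T_\sigma$ for some $\sigma$ permitted at $B_{m-1}$;

(c) $\tau$-steps alone extend the run to a settled run ending at any prescribed agent.

If $\mathbf G$ has no uncontrollable cycle, all logs and all $w_j$ have length less than $2|Q|$.

*Proof of Theorem 1.* (Only if, and (a).) Let $\Pi$ be a solution. Put
$$R(c)=\{x:(x,c)\text{ is reachable}\},\qquad \mathcal W_\Pi=\{B: B\subseteq R(c)\text{ for some }c\}.$$
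A $\tau$-step from $c$ to $c'$ gives $R(c)\subseteq R(c')$. By Lemma 1,
$$B\subseteq R(c)\ \text{ and }\ c\xrightarrow{t}c'\quad\Longrightarrow\quad\operatorname{Post}(B,t)\subseteq R(c').\tag{3}$$

Every configuration can read all of $T_\epsilon$. A configuration that can read $\sigma$ can read all of $T_\sigma$, because the events before $\sigma$ leave the owner's state unchanged and nobody else can refuse $\sigma$. So if $B\subseteq R(c)$, then $\epsilon$ is $\mathcal W_\Pi$-safe at $B$, and so is every controllable event that $c$ can read.

Now take any path of the protocol from $c$, and any $B\subseteq R(c)$. By induction, whenever the path has produced the plant string $s$ and is at $c'$, we have $B[s]\subseteq R(c')$. Hence its plant string is $\mathcal W_\Pi$-admissible from $B$.

For each $x\in B$, Definition 2 provides such a path leading $x$ into $X_m$. Thus $\mathcal W_\Pi\subseteq\Phi(\mathcal W_\Pi)$, and so $\mathcal W_\Pi\subseteq\mathcal W^*$. Taking $B=\{x_0\}$ and $c=c^0$ gives $\{x_0\}\in\mathcal W^*$ and $L(\Pi)\subseteq L^*$.

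(If, and (b).) Suppose $\{x_0\}\in\mathcal W^*$. Use the token protocol with $B_0=\{x_0\}$ that permits the $\mathcal W^*$-safe events. Its update is $B:=\operatorname{Post}(B,t)$, where $t$ is any string with $P_jt=w_j$ for all $j$.

By Proposition 1(a), $B_m=\operatorname{Post}(B_{m-1},t_m)$. By Proposition 1(b), condition (i) and induction,
$$\delta(x_0,t_1\cdots t_m)\in B_m\in\mathcal W^*.\tag{4}$$

Consider a settled run with state $x$ and estimate $B$. Let $a$ be an event with $\delta(x,a)!$ that is either uncontrollable or $\mathcal W^*$-safe at $B$. If $a$ is controllable, first settle at its owner; by (2), the estimate is unchanged. Then execute $a$ and settle again. By (2), the new estimate is $\operatorname{Post}(B,a)$. Repeating this, we can execute every string that is defined at $x$ and $\mathcal W^*$-admissible from $B$.

Every run extends to a settled run, where $x\in B\in\mathcal W^*$ by (4). Condition (ii) then gives a continuation into $X_m$. So the protocol is a solution.

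Settling before any plant event gives the estimate $\operatorname{Post}(\{x_0\},\epsilon)$. By (2), it has the same admissible strings as $\{x_0\}$. So all of $L^*$ is generated, and by (a) nothing more. Finiteness follows from the last assertion of Proposition 1. ∎

Although $L^*$ is regular, unbounded memory cannot always be avoided.

**Example 1.** Let $\mathbf G_1$ and $\mathbf G_2$ generate and mark the prefixes of $a^*e\sigma$ and $b^*f$, respectively. Only $\sigma$ is controllable, and there are no fast links. Let $E$ consist of all plant strings except
$$(ab)^mef\quad\text{and}\quad(ab)^ma^kef\sigma\qquad(m\ge0,\ k\ge1).$$
A solution exists: after $f$, agent 2 reports its number of $b$'s, and after $e$, agent 1 enables $\sigma$ if this equals its number of $a$'s.

In a finite-state protocol, there are $m<m'$ such that $a^me$ and $a^{m'}e$ can lead agent 1 to the same local state. Then $(ab)^mef$ and $(ab)^ma^{m'-m}ef$ can lead to the same configuration. The first string requires that $\sigma$ be executable from there after some $\tau$-steps, and the second forbids it. So no solution is finite-state.

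The token protocol grants one controllable event at a time. This restriction can be lifted. A *policy* is a language $\Lambda=\bigcap_iP_i^{-1}\Lambda_i$, where each $\Lambda_i\subseteq\Sigma_{o,i}^*$ is nonempty, prefix-closed, and closed under appending events of $\Sigma_{o,i}$ not owned by $i$. It describes agents acting on their own, without messages. A protocol *offers* $\Lambda$ *after* $s$ if some run with plant string $s$ ends in a configuration that can read every string of $\Lambda$. The following is proved in Appendix B.

**Proposition 2.** Suppose a solution exists. Some solution offers $\Lambda$ after $s$ if and only if $s\in L^*$ and $\operatorname{Post}(\{x_0\}[s],t)\in\mathcal W^*$ for all $t\in\Lambda$. A single solution, in general infinite-state, has behavior $L^*$ and makes all these offers.

### B. Decidability and the Interconnection Structure

The family $\mathcal W^*$ is finite, but its definition quantifies over bursts of arbitrary length. We now determine when it can be computed.

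Fix $\Sigma_r\subseteq\Sigma_u$. Call $\mathbf G$ a $\Sigma_r$-*plant* if its uncontrollable cycles use only events of $\Sigma_r$. The choice $\Sigma_r=\Sigma_u$ admits all plants. Let $\Gamma$ be the graph whose vertices are the events of $\Sigma_r$ seen by some agent, and whose edges join independent events.

A graph is a *transitive forest* if its vertices can be arranged in a rooted forest so that two are adjacent exactly when one is a proper ancestor of the other. Equivalently, it has no induced path or cycle on four vertices [20].

**Theorem 2.** Fix an architecture with $\Sigma_c\ne\emptyset$, and a set $\Sigma_r\subseteq\Sigma_u$.

(a) If $\Gamma$ is a transitive forest, it is decidable whether a given $\Sigma_r$-plant and regular specification have a solution. If they do, $L^*$ and the protocol of Theorem 1 are computable.

(b) Otherwise the problem is undecidable, even for one fixed $\Sigma_r$-plant with a single state.

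We use the following result of [17]: for every fixed alphabet whose independence graph is not a transitive forest, it is undecidable whether two given regular languages contain strings that are equivalent under exchanges of adjacent independent letters. We also need a positive counterpart, proved in Appendix C.

**Proposition 3.** Let $A$ be a set of seen events whose independence graph is a transitive forest. Suppose we are given a number $d$ and regular languages $R_1,\dots,R_r$ over the seen events, whose strings have at most $d$ letters outside $A$. It is decidable whether there exist $t_k\in R_k$ with $t_1\approx\dots\approx t_r$.

*Proof of Theorem 2.* (a) Let $\mathcal W$ be closed under subsets. Then $\alpha$ is $\mathcal W$-safe at $B$ exactly when no $Y\notin\mathcal W$ satisfies
$$(\exists t\in T_\alpha)\quad Y\subseteq\operatorname{Post}(B,t).\tag{5}$$
Once safety is known, condition (ii) is a reachability question on the finite set $X\times2^X$. So deciding (5) suffices to compute $\mathcal W^*$, $L^*$ and the permission rule. The update rule is always computable, since $\bigcap_jP_j^{-1}(w_j)$ is regular.

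Condition (5) holds trivially for $Y=\emptyset$. For $Y=\{y_1,\dots,y_r\}$, put
$$R_k=\{t\in T_\alpha:\delta(x,t)=y_k\text{ for some }x\in B\}.$$
Since $T_\alpha$ is closed under $\approx$, (5) holds exactly when there are $t_k\in R_k$ with $t_1\approx\dots\approx t_r$. Erasing unseen events from the $R_k$ preserves both regularity and this property.

On a path of uncontrollable transitions of $\mathbf G$, the source of a transition labeled outside $\Sigma_r$ is never revisited. Such a path therefore has at most $|Q|$ of these transitions. A burst consists of at most two such paths and one controllable event. So Proposition 3 applies, with $A$ the vertex set of $\Gamma$ and $d=2|Q|+1$.

(b) Let $A$ be a set of four vertices inducing a path or a cycle in $\Gamma$. Let $\mathbf G$ have one marked state, with selfloops $A\cup\Sigma_c$. Given regular $R_1,R_2\subseteq A^*$, we construct a specification that has a solution exactly when there are no $v_1\in R_1$, $v_2\in R_2$ with $v_1\approx v_2$. We may assume $R_1\cap R_2=\emptyset$, since this can be checked and otherwise such a pair exists.

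Let $h$ be the morphism that doubles each letter, and let $\#$ be a word listing each letter of $A$ once. We claim that, for $v_1,v_2,v_1',v_2'\in A^*$,
$$h(v_1)\,\#\,v_1'\approx h(v_2)\,\#\,v_2'\quad\Longrightarrow\quad v_1\approx v_2.\tag{6}$$
Take distinct nonadjacent $a,b\in A$, and cut the common projection on $\{a,b\}$ into consecutive pairs. The first pair of unequal letters comes from $\#$. What precedes it is the doubled projection of $v_1$, and also that of $v_2$. Every letter of $A$ is nonadjacent to some other letter, so the projection lemma gives (6).

Cutting the words themselves into pairs shows that the regular languages $h(R_1)\#A^*$ and $h(R_2)\#A^*$ are disjoint. We can therefore build $\mathbf H$, complete over $A\cup\Sigma_c$, with distinguished states $x_1$, $x_2$, $good$ and $bad$, as follows.

- A string in $A^*$ leads to $x_j$ exactly when it lies in $h(R_j)\#A^*$, and never leads to $good$ or $bad$. The states $x_1,x_2$ have selfloops on $A$.
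- The states $good$ and $bad$ are absorbing.
- Each controllable event leads from $x_2$ to $bad$, and from every state other than $x_2$ and $bad$ to $good$.
- All states except $x_1$ and $bad$ are marked.

Let $E=L_m(\mathbf H)$.

Suppose $v_1\approx v_2$ with $v_j\in R_j$. Then $h(v_1)\#\approx h(v_2)\#$. By Lemma 1, every protocol has a configuration $c$ such that both $(x_1,c)$ and $(x_2,c)$ are reachable. A path from $(x_1,c)$ to a marked state contains a controllable event. The same steps, up to the first such event, lead from $(x_2,c)$ to $bad$. So there is no solution.

Suppose there is no such pair. Let $\mathcal W$ consist of the subsets of $\{good\}$ and the subsets of the sets $\operatorname{Post}(\{x_0\},t)$ for $t\in\Sigma_u^*$. No member contains $bad$, and by (6) none contains both $x_1$ and $x_2$. Every member satisfies (i), by (1).

For (ii), only the case $x=x_1\in B$ needs attention. Choose $\sigma\in\Sigma_c$. For each $p\in A^*$, the set $\operatorname{Post}(B,p)\in\mathcal W$ contains $x_1$, and hence not $x_2$. Thus every physically possible string of $T_\sigma$ leads from $B$ to $good$. So $\sigma$ is $\mathcal W$-safe at $B$, and (ii) holds with $s=\sigma$. Therefore $\{x_0\}\in\mathcal W\subseteq\mathcal W^*$, and Theorem 1 gives a solution. ∎

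*Remark 2.* The problem is decidable for every architecture if the plant has no uncontrollable cycle, or if one agent sees all events on such cycles. For product plants without fast links, $\Gamma$ is complete multipartite, and the plant in (b) is a product of one-state agents. There, given $\Sigma_c\neq\emptyset$, the problem is decidable exactly when at most one agent has two or more events in $\Sigma_r$.

### C. Delay-robustness and Inherent Delay-criticality

For the rest of Section III, $\mathbf G$ is a product plant. Every event is then seen, and the following hold.

(P1) If events $a,b$ of different agents are both possible at a plant state, then $ab$ and $ba$ are possible and lead to the same state.

(P2) If $st\in L(\mathbf G)$ and $t'\approx t$, then $st'\in L(\mathbf G)$.

Let $K\subseteq L_m(\mathbf G)$ be nonempty and controllable, with a finite trim deterministic recognizer $\mathbf{SUP}=(Z,\Sigma,\xi,z_0,Z_m)$. Equip a protocol with a set $C_m$ of marked configurations, form its closed loop with $\mathbf G$, and mark the states $Q_m\times C_m$. The next definition is that of [3], with $\tau$-steps in place of signal events.

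**Definition 4.** $\Pi$ is a *delay-robust implementation* of $K$ if

(R1) $L(\Pi)=\overline K$;

(R2) the plant strings of the runs ending in marked states form $K$;

(R3) whenever a run has plant string $s$ and $sw\in K$, the run has a continuation with plant string $w$ that ends in a marked state.

Consider the following conditions, for all $z\in Z$, $a\in\Sigma$ and $u\in\Sigma_u$ such that $\xi(z,a)!$ and $\xi(z,u)!$.

(D1) If $a$ is controllable and its owner does not see $u$, then $\xi(z,ua)!$.

(D2) If $a$ and $u$ are independent, then $\xi(z,au)$ and $\xi(z,ua)$ are defined and equal.

They can be checked with $O(|Z||\Sigma|^2)$ table look-ups.

**Theorem 3.** For a product plant, a nonempty regular controllable language $K\subseteq L_m(\mathbf G)$ has a delay-robust implementation if and only if its minimal trim recognizer satisfies (D1) and (D2). For sufficiency, any trim deterministic recognizer may be used. The implementation can be chosen finite-state if there are no fast links, or if $\mathbf G$ has no uncontrollable cycle.

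*Proof.* (Only if.) Let $s$ lead to $z$. By (R1), some run with plant string $s$ ends in a configuration $c$ that can read $a$. Under the hypothesis of either condition, $a$ and $u$ belong to different agents, so (P1) applies.

For (D1), $c$ can read $ua\in T_a$. Hence $sua\in L(\Pi)=\overline K$.

For (D2), we have $c\xrightarrow{au}c'$ for some $c'$, and then $c\xrightarrow{ua}c'$ by Lemma 1. So $sau$ and $sua$ lie in $\overline K$ and can lead to the same closed-loop state. By (R2) and (R3), the set of plant strings leading from that state to a marked state equals both $\{w:sauw\in K\}$ and $\{w:suaw\in K\}$. Minimality gives $\xi(z,au)=\xi(z,ua)$.

(If.) Let $s$ lead to $z$, and let $\alpha$ be either $\epsilon$ or a controllable event defined at $z$. We claim that
$$t\in T_\alpha,\quad st\in L(\mathbf G),\quad t'\approx t\quad\Longrightarrow\quad\xi(z,t)!\ \text{ and }\ \xi(z,t')=\xi(z,t).\tag{7}$$
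The uncontrollable events of $t$ are defined in $\mathbf{SUP}$ by controllability. If $\alpha\in\Sigma_c$, then by (D1) it stays defined until it occurs. So $\xi(z,t)!$. By (P2) and the closure of $T_\alpha$ under $\approx$, the same holds for every string equivalent to $t$.

It remains to compare two such strings of the forms $vabv'$ and $vbav'$, with $a,b$ independent. Both $a$ and $b$ are defined at $\xi(z,v)$, and at most one is controllable. So (D2) gives equality, which proves (7).

Use the token protocol whose estimate is a state $z\in Z$, initially $z_0$. It permits the controllable events defined at $z$. Its update is $z:=\xi(z,t)$, for any $t$ with projections $w_j$. By Proposition 1(a,b), (7) and induction, the $m$th estimate is defined and equals $\xi(z_0,t_1\cdots t_m)$.

Every run extends to a settled run with the same plant string, so $L(\Pi)\subseteq\overline K$. From a settled run, every continuation in $\mathbf{SUP}$ can be executed one event at a time, as in Theorem 1.

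Mark the configurations in which the token holder has committed during the current visit, the estimate is in $Z_m$, and all logs are empty. Since every event is seen, the first and third conditions hold exactly when the run is settled. Conditions (R1)–(R3) follow.

If $\mathbf G$ has no uncontrollable cycle, Proposition 1 gives finiteness. If there are no fast links, then $t_m\approx w_1\cdots w_n$. It is then enough to store the partial maps $\xi(\cdot,\ell_i)$ and $\xi(\cdot,w_i)$ on $Z$, together with a bit telling whether $\ell_i$ is empty. ∎

Thus a conflict between two controllable events never requires a fast link. If (D1) fails, the owner of $a$ must be given a fast link for $u$. If (D2) fails, some agent must be made to see both events. These requirements describe exactly the sets of fast links with which $K$ can be implemented delay-robustly.

### D. Polynomial-time Synthesis

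Let $\mathbf{SUP}$ now be a trim deterministic recognizer of the supremal controllable sublanguage of $E$, assumed nonempty. Call it *order-insensitive* if $\xi(z,ab)=\xi(z,ba)$ whenever $a,b$ are independent and both sides are defined.

A product plant has this property. So does a buffer, in which each event changes the content by a fixed amount. The property passes to synchronous products and to subautomata. It therefore holds for the usual supervisor for any combination of buffer and forbidden-state specifications.

Apply the following rules to $\mathbf{SUP}$ until neither changes anything.

1. Delete a state, with its incident transitions, if it can no longer reach a marked state, or if one of its outgoing uncontrollable transitions has been deleted.
2. Delete a controllable transition $(z,\sigma)$ if there is $u\in\Sigma_u$, not seen by $o(\sigma)$, such that $\xi(z,u)!$ and no $\sigma$-transition remains at $\xi(z,u)$.

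Each application deletes something, so the procedure takes polynomial time. Let $\mathbf{DSUP}$ be the reachable part of the result.

**Theorem 4.** Let $\mathbf G$ be a product plant and let $\mathbf{SUP}$ be order-insensitive. A solution exists if and only if $z_0$ is not deleted. In that case $L^*=L(\mathbf{DSUP})$, and $L_m(\mathbf{DSUP})$ has a delay-robust implementation. The implementation is finite-state under either condition given in Theorem 3.

*Proof.* Let $\Pi$ be a solution. The language $L(\Pi)\cap E$ has closure $L(\Pi)$ and is controllable, so it is contained in $L_m(\mathbf{SUP})$. Call a state or transition of $\mathbf{SUP}$ *used* if some string of $L(\Pi)$ passes through it.

Every used state reaches a marked state by used transitions. Its outgoing uncontrollable transitions are used, because $\Pi$ cannot refuse them. If $(z,\sigma)$ is used, $\xi(z,u)!$, and $o(\sigma)$ does not see the uncontrollable event $u$, then the argument for (D1) above shows that $(\xi(z,u),\sigma)$ is used. By induction, nothing used is ever deleted. Hence $z_0$ survives and $L(\Pi)\subseteq L(\mathbf{DSUP})$.

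Conversely, suppose $z_0$ survives. By rule 1, $\mathbf{DSUP}$ is trim and its language is controllable. By rule 2 it satisfies (D1).

Let $a$ and $u\in\Sigma_u$ be independent and defined at a state $z$ of $\mathbf{DSUP}$. By (P1) and controllability, $au$ is defined at $z$. So is $ua$: by the same reasoning if $a$ is uncontrollable, and by (D1) otherwise. Order-insensitivity now gives (D2).

Theorem 3 supplies a delay-robust implementation of $L_m(\mathbf{DSUP})\subseteq E$. By (R1) and (R3), it is a solution with behavior $L(\mathbf{DSUP})$. This behavior contains that of every solution, so it equals $L^*$. ∎

Theorem 4 makes no assumption on $\Gamma$. For product plants, the undecidability in Theorem 2 therefore requires specifications that remember the order of independent events.

## IV. Example – SMALL FACTORY

### A. Model Description and Controller Design

We use the small factory of [1]. Machine $i\in\{1,2\}$ is idle ($I$), working ($W$) or down ($D$). Its events are as follows.

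| Event | Transition | Meaning | Status |
|---|---|---|---|
| $\alpha_i$ | $I\to W$ | start | controllable |
| $\beta_i$ | $W\to I$ | finish | uncontrollable |
| $\lambda_i$ | $W\to D$ | break down | uncontrollable |
| $\mu_i$ | $D\to I$ | repair | controllable |

A one-slot buffer is filled by $\beta_1$ and emptied by $\alpha_2$, and must neither overflow nor underflow. Machine 1 may not be repaired while machine 2 is down. We write states as (machine 1, machine 2, buffer). The initial state $(I,I,0)$ is the only marked state.

The supervisor $\mathbf{SUP}$ allows $\alpha_1$ only when the buffer is empty, $\alpha_2$ only when it is full, and $\mu_1$ only when machine 2 is not down. It has 12 states and 24 transitions, and is order-insensitive.

### B. Illustrative Cases

*Case 1 – No fast links.* At $(D,W,0)$, the event $\lambda_2$ disables $\mu_1$, so (D1) fails. No protocol implements $\mathbf{SUP}$ delay-robustly. Rule 2 deletes this $\mu_1$-transition, and nothing else is deleted. By Theorem 4, the remaining 23 transitions give the best behavior that any protocol can achieve: machine 1 is repaired only while machine 2 is idle. A finite-state token protocol attains it.

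*Case 2 – One fast link.* If agent 1 sees $\lambda_2$, nothing is deleted, and $\mathbf{SUP}$ has a delay-robust implementation. If agent 1 does not see $\lambda_2$, then (D1) fails whatever other links are present. So this one link is necessary and sufficient.

*Case 3 – A conflict between controllable events.* Replace the specifications by the single requirement that the machines never work simultaneously. In the scheme of [3], both $\alpha_1$ and $\alpha_2$ must be enabled initially. If $\alpha_1$ is channeled to agent 2, then $\alpha_1\alpha_2$ can occur before the signal arrives. So $\alpha_1$ is delay-critical for every localization. Our rules, however, delete nothing, since $\alpha_i$ is allowed only when the other machine has no uncontrollable event available. No fast link is needed, and the token acts as a lock, as in [4].

## V. Conclusions and Future Work

When the protocol may be chosen freely over a reliable, strongly connected network, a unique optimal nonblocking behavior still exists under unbounded delay whenever the problem is solvable, and it is regular. Whether solvability can be decided depends on which recurrent uncontrollable events have a common observer, and the boundary is the class of transitive forests. For product plants, two local conditions tell which fast links a supervisor really needs, and for order-insensitive supervisors the optimum is found in polynomial time.

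Optimality here is logical, and we make no claim about throughput or the number of messages. Three questions remain open: the exact complexity of the decidable cases of Theorem 2, the architectures for which existence of a finite-state solution is decidable, and the theory for networks that are not strongly connected.

## Appendix A: Proof of Proposition 1

The $n+1$ arrivals from $\theta_m$ to the $m$th commit are quiet, and they visit every agent. So nothing is collected in this interval, and every log is found empty at some point in it. Hence all logs were empty at $\theta_m$. We obtain:

(†) From $\theta_m$ until the next collection, each log holds exactly what its agent has seen since $\theta_m$.

(a) Everything collected from agent $j$ before the $m$th commit is, in total, $P_j(t_1\cdots t_m)$. The part collected since the previous commit is therefore $P_jt_m$.

(b) A controllable event can occur only during a visit with a commit. At most one occurs per visit, since it makes its owner's log nonempty. There is no such visit before $\theta_1$. For $m\ge2$, the only one between $\theta_{m-1}$ and $\theta_m$ is that of commit $m-1$. So $t_m$ contains at most one controllable event $\sigma$, and it is permitted at $B_{m-1}$. Its owner's log is empty when it occurs, so by (†) the owner has seen nothing since $\theta_{m-1}$. Thus $t_m\in T_\sigma$.

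(c) Let the token circulate while no plant event occurs. After one round all logs are empty and all arrivals are quiet. Commits then recur every $n+1$ arrivals, and so at successive agents of the ring. From some commit on, $\theta_m$ is later than the last plant event, and each commit ends a settled run.

Finally, the logs and the $w_j$ hold only events that occurred since $\theta_m$, where $m$ is the number of commits so far. At most one of these events is controllable. Without uncontrollable cycles, there are fewer than $2|Q|$ of them. ∎

## Appendix B: Proof of Proposition 2

Suppose a solution offers $\Lambda$ after $s$, at the configuration $c$. The proof of Theorem 1 gives $s\in L^*$ and $\{x_0\}[s]\subseteq R(c)$. By (3), $\operatorname{Post}(\{x_0\}[s],t)\in\mathcal W_\Pi\subseteq\mathcal W^*$ for all $t\in\Lambda$.

For the converse, extend the protocol of Theorem 1. At a commit with new estimate $B$, the agent may choose not to use the permission rule. Instead it attaches to the token any policy $\Lambda$ such that $\operatorname{Post}(B,t)\in\mathcal W^*$ for all $t\in\Lambda$. The token then makes two rounds without collecting or counting, after which it resumes normal operation. Between its two visits in these rounds, agent $i$ enables an event $\sigma$ that it owns exactly when $\ell_i\sigma\in\Lambda_i$.

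Statement (†) and Proposition 1(a,c) hold as before. Suppose $\Lambda$ is attached at commit $m$. By (†) and the closure property of $\Lambda_i$, induction on prefixes gives $P_it_{m+1}\in\Lambda_i$ for all $i$. Hence $t_{m+1}\in\Lambda$, and (4) still holds. Ordinary commits remain available, so the proof of Theorem 1 shows that the extended protocol is a solution with behavior $L^*$.

Let $s$ and $\Lambda$ satisfy the stated condition. Execute $s$ one event at a time, reaching a settled run with estimate $\operatorname{Post}(\{x_0\},\epsilon)[s]$. By (2), $\Lambda$ may be attached at the next commit. Complete the first of the two rounds with no plant event. The resulting configuration can read every string of $\Lambda$. ∎

## Appendix C: Proof of Proposition 3

We use the standard facts that Parikh images of regular languages are effectively semilinear, that semilinear sets are effectively closed under union, intersection, sum and Kleene star, and that their emptiness is decidable [21], [22].

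**Lemma 2.** Let $A$ be as in Proposition 3, and let $\mathbf M_1,\dots,\mathbf M_r$ be finite nondeterministic automata with labels in $A\cup\{\epsilon\}$. For tuples of states $p$ and $q$, consider the tuples of paths, one from $p_k$ to $q_k$ in each $\mathbf M_k$, whose labels are all equivalent. Let $S(p,q)$ be the set of vectors that count how often such a tuple uses each transition of each automaton. Then $S(p,q)$ is effectively semilinear.

*Proof.* We use induction on $|A|$. If $A$ is empty, the labels impose no constraint, and $S(p,q)$ is a product of Parikh images.

Suppose the forest is a single tree, with root $a$. Then $a$ is independent of all other letters. Strings are equivalent exactly when they have equally many $a$'s and are equivalent after $a$ is erased. Relabel the $a$-transitions by $\epsilon$, keeping them as distinct transitions, and apply the induction hypothesis. Then impose the linear condition that all $r$ paths use equally many of them.

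Otherwise, $A$ splits into two nonempty transitive forests $A_1$ and $A_2$ with no edge between them. Factor each string into maximal blocks over $A_1$ or over $A_2$. Exchanges occur only within blocks, so equivalent strings have the same block pattern and equivalent corresponding blocks. Conversely, concatenations of equivalent pieces are equivalent.

Let $S_j(p,q)$ be the set given by induction when only transitions labeled in $A_j\cup\{\epsilon\}$ are allowed. Form the finite graph on state tuples whose edge $(p',q')$ carries the set $S_1(p',q')\cup S_2(p',q')$. Then $S(p,q)$ is the union, over all paths from $p$ to $q$ in this graph, of the sums of the sets along the path. State elimination expresses it by finitely many unions, sums and stars. ∎

*Proof of Proposition 3.* Let $D$ be the set of seen events outside $A$. There are finitely many possibilities for the projections $d_1,\dots,d_r$ of $t_1,\dots,t_r$ on $D$. Try each choice with $d_1\approx\dots\approx d_r$.

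Let $\mathbf M_k$ recognize the strings of $R_k$ whose projection on $D$ is $d_k$, with states that record how many letters of $D$ have been read. For $a\in A$ and $e\in D$, the number of $a$'s before the $m$th occurrence of $e$ is then a linear function of the transition counts of an accepting path.

By the projection lemma, strings accepted by these automata are all equivalent exactly when:

1. their projections on $A$ are equivalent; and
2. for all $a\in A$ and $e\in D$ seen by a common agent, and each occurrence number $m$ of $e$, the number of $a$'s before the $m$th $e$ is the same in all of them.

Relabel the $D$-transitions by $\epsilon$, and apply Lemma 2 to each pair of an initial and an accepting tuple of states. This describes condition 1 by a semilinear set. Intersect it with the finitely many linear equations of condition 2, and test for emptiness. ∎
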